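\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}_{m,L}^1}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf Sharp approximation thresholds for constrained minimization
of non-convex functions with sector-bounded gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ugrinovskii, Petersen and Shames showed that a suitably tuned heavy ball method
converges globally on non-convex functions whose gradient lies in a sector
$[m,L]$ about the unconstrained minimizer. They proposed an extension to
constrained problems. We determine how far it can go for the same functions and
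a closed convex constraint. Accuracy is measured by the ratio $r$ of the attained
cost to the optimal cost, both counted from the unconstrained minimum. For
$\kappa=L/m>1$, the heavy ball method followed by one projection has limiting
ratio at most $\Gamma=(2-\kappa+2\sqrt{\kappa^2-\kappa+1})/3$. For every fixed
$r\in(1,\Gamma)$, the worst-case number of function and gradient evaluations
needed in dimension $n$ is
\[
\left(\frac{(\kappa-r)(\kappa+r-2)}{2(r-1)(\kappa+r)}\right)^{n+o(n)},
\]
and the base exceeds one. If only feasible points may be evaluated, the
threshold between dimension-free and exponential cost rises from
$\Gamma\sim\kappa/3$ to an explicit $\Lambda\sim\kappa^2/4$. The best iterate of
the projected heavy ball method with a small stepsize achieves every ratio above
$\Lambda$. The lower bounds hold for randomized algorithms, smooth functions and
a single linear inequality constraint.
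\end{abstract}

\section{Introduction}
Let $\cC\subset\mathbf{R}^n$ be a nonempty closed convex set, and let $\Pi$ be
the Euclidean projection onto it. This paper is about the problem
\begin{equation}\label{eq:prob}
\min_{x\in\cC}f(x),
\end{equation}
where $f:\mathbf{R}^n\to\mathbf{R}$ is differentiable but need not be convex.
Without the constraint, a standard algorithm is Polyak's heavy ball
method~\cite{Polyak}
\begin{equation}\label{eq:HB}
x_{t+1}=x_t-\alpha\nabla f(x_t)+\beta(x_t-x_{t-1}).
\end{equation}
Its usual adaptation to~\eqref{eq:prob} is the projected heavy ball method
\begin{equation}\label{eq:PHB}
x_{t+1}=\Pi\big(x_t-\alpha\nabla f(x_t)+\beta(x_t-x_{t-1})\big).
\end{equation}

Following the robust control approach of~\cite{LRP}, Ugrinovskii, Petersen and
Shames~\cite{UPS} used the circle criterion to find parameters for
which~\eqref{eq:HB} converges globally under the following assumption.

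\begin{assumption}\label{A.sector}
The function $f$ attains its minimum over $\mathbf{R}^n$ at a point $x^*$, and for
given constants $L>m>0$,
\begin{equation}\label{eq:sector}
\big(m(x-x^*)-\nabla f(x)\big)^T\big(L(x-x^*)-\nabla f(x)\big)\le 0
\qquad\forall x\in\mathbf{R}^n .
\end{equation}
As in~\cite{UPS}, we write $\cF$ for this class and put $\kappa=L/m$.
\end{assumption}

The first direction for future work named in~\cite{UPS} is an extension to
constrained problems. Later research on related classes includes lower bounds
with exact~\cite{GIGM} and stochastic~\cite{SLO} gradients, and a passivity
analysis of momentum methods~\cite{MF}. Constraints have been treated for
strongly convex~\cite{LLN} and quasar-convex~\cite{MR} functions. In these works
the structural inequality holds about the solution being sought.
Under Assumption~\ref{A.sector} it holds only about $x^*$, which may be infeasible.
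The immediate guarantee is then that the cost of $\Pi(x^*)$, counted from
$f(x^*)$, is at most $\kappa$ times the optimal cost.

We find the best guarantees of this kind. Introduce
\begin{equation}\label{eq:b}
b(r)\triangleq\frac{(\kappa-r)(\kappa+r-2)}{2(r-1)(\kappa+r)},\qquad
\Gamma\triangleq\frac{2-\kappa+2\sqrt{\kappa^2-\kappa+1}}{3},
\end{equation}
so that $b(\Gamma)=1$. Theorem~\ref{T.proj} shows that running~\eqref{eq:HB} to
convergence and projecting once gives an approximation ratio of at most $\Gamma$.
Theorem~\ref{T.exp} shows that for each $r\in(1,\Gamma)$,
$b(r)^{n+o(n)}$ evaluations of $f$ and $\nabla f$ are necessary and sufficient in
the worst case. Thus for every $\kappa>1$, any fixed improvement on the single
projection has exponential cost. Theorem~\ref{T.feas} treats methods which,
like~\eqref{eq:PHB}, evaluate $f$ only on $\cC$. Their threshold is a larger
constant $\Lambda=(\kappa+1)^2/4-O(1)$, and the best iterate of~\eqref{eq:PHB}
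achieves any ratio above $\Lambda$ when $\alpha$ is small.

Exponential lower bounds for non-convex minimization go back to Nemirovsky and
Yudin~\cite{NY}. We hide a random direction by concentration of measure, an idea
used for approximately convex functions by Singer and Vondr\'ak~\cite{SV} and by
Risteski and Li~\cite{RL}. These works bound the perturbation of the function
values, whereas~\eqref{eq:sector} bounds that of the gradient. Our constants come
from a two-point inequality for $\cF$ and from smooth functions which nearly
attain it. To our knowledge, neither the thresholds nor the exponent were
previously known.

\section{Background}
Let $q=(\kappa-1)/(\kappa+1)$. Unless stated otherwise, the proofs use
coordinates in which $x^*=0$ and $f(x^*)=0$. Write
\begin{equation}\label{eq:fh}
f(x)=\frac{L+m}{4}\left(\|x\|^2+q\,h(x)\right).
\end{equation}
Completing the square turns~\eqref{eq:sector} into
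$\|\nabla f(x)-\frac{L+m}{2}x\|\le\frac{L-m}{2}\|x\|$. Hence $f\in\cF$ if and only if
\begin{equation}\label{eq:h}
h(0)=0,\qquad \|\nabla h(x)\|\le 2\|x\|\quad\forall x .
\end{equation}
In particular, $f$ increases along rays from the origin,
$\|\nabla f(x)\|\le L\|x\|$, and $\frac m2\|x\|^2\le f(x)\le\frac L2\|x\|^2$.
We will often use the identities $\frac{L+m}{4}(1-q)=\frac m2$ and
$\frac{2q}{1-q}=\kappa-1$.

By~\cite[Theorem~3]{UPS}, the iterates of~\eqref{eq:HB} converge to $x^*$ for every
$f\in\cF$ and all initial conditions if $0\le\beta<1$ and
\begin{equation}\label{eq:region}
0<\alpha<
\begin{cases}
2(1+\beta)/L, & \beta\le(\sqrt\kappa-\sqrt{\kappa-1})^2,\\[1mm]
\dfrac{2(1-\beta)^2}{(1+\beta)(L+m)-4\sqrt{\beta Lm}}, & \text{otherwise.}
\end{cases}
\end{equation}
For the particular choice $\beta=0$, $\alpha=2/(L+m)$, the completed square gives
\begin{equation}\label{eq:gd}
\|x_t-x^*\|\le q^t\|x_0-x^*\| .
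\end{equation}

\subsection{Approximation ratio and query complexity}
Put $p=\Pi(x^*)$ and $d=\|p-x^*\|$. When $d=0$, the unconstrained minimizer
solves~\eqref{eq:prob}, so we assume throughout that $d>0$.

\begin{definition}
The \emph{approximation ratio} of $x\in\cC$ is
\[
\rho(x)=\frac{f(x)-f(x^*)}{\min_{\cC}f-f(x^*)} .
\]
\end{definition}

\begin{definition}\label{D.N}
Fix $R\ge\sqrt\kappa$, independent of $n$. An \emph{instance} consists of
$f\in\cF$, a set $\cC$ as above, and a point $x_0\in\cC$ with $\|x_0-x^*\|\le Rd$. An
algorithm knows $m,L,R,\cC$ and $x_0$. A \emph{query} at $x$ returns $f(x)$ and
$\nabla f(x)$, and all other computation is free. Let $N_n(r)$ be the least $N$
such that some randomized algorithm with at most $N$ queries outputs, on every
instance in $\mathbf{R}^n$, a point $x\in\cC$ which has $\rho(x)\le r$ with
probability at least $1/2$. Let $N_n^{\mathrm{feas}}(r)$ be the same quantity when all
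queries must belong to $\cC$.
\end{definition}

For $n\ge3$, write $x=(x_\parallel,x_\perp)\in\mathbf{R}\times\mathbf{R}^{n-1}$, and let
$\mathbf{S}$ be the unit sphere of $\mathbf{R}^{n-1}$. We need two facts about the
caps $\{v\in\mathbf{S}:u^Tv\ge\tau\}$, where $u\in\mathbf{S}$ and $\tau\in(0,1)$ is fixed.
First, for uniformly distributed $v$,
\begin{equation}\label{eq:cap}
\mathbf{P}(u^Tv\ge\tau)
=\frac{\int_0^{\arccos\tau}\sin^{n-3}\varphi\,d\varphi}
{2\int_0^{\pi/2}\sin^{n-3}\psi\,d\psi}
\le\tfrac12(1-\tau^2)^{(n-2)/2}.
\end{equation}
To see this, substitute $\sin\varphi=\sqrt{1-\tau^2}\sin\psi$ and use
$\cos\psi\le\cos\varphi$. Second, $\mathbf{S}$ can be covered by
$(1-\tau^2)^{-n/2+o(n)}$ such caps~\cite{Rogers,Wyner}.

\subsection{A two-point inequality}
Let $a_+=\max\{a,0\}$. For $x,y\in\mathbf{R}^n$, $y\ne0$, define
\begin{align}
D(x,y)&\triangleq\inf_{0<w\le1}\tfrac12\left(w\|x+y\|^2+w^{-1}\|x-y\|^2\right)
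=\sqrt{(\|x\|^2+\|y\|^2)^2-4(x^Ty)_+^2},\label{eq:D}\\
\Phi(x,y)&\triangleq1+\frac{\|x\|^2-\|y\|^2+qD(x,y)}{(1-q)\|y\|^2}.\label{eq:Phi}
\end{align}
Both expressions in~\eqref{eq:D} equal $\|x-y\|\,\|x+y\|$ when $x^Ty\ge0$, and
$\|x\|^2+\|y\|^2$ otherwise. In particular, $\Phi(x,y)\le\kappa\|x\|^2/\|y\|^2$.

For $r\in(1,\kappa]$, direct substitution in~\eqref{eq:b} gives
\begin{equation}\label{eq:omega}
b(r)=\frac{q(\omega^{-1}-\omega)}{2(1+q\omega)},\qquad
\frac{1+q\omega}{1-q}=\frac{\kappa+r}{2},\qquad\text{where }
\omega=\frac{r-1}{\kappa-1}.
\end{equation}
Thus $b$ decreases strictly from $\infty$ to $0$ on $(1,\kappa]$. The equation
$b(r)=1$ reads $3r^2+2(\kappa-2)r-\kappa^2=0$, and its positive root is $\Gamma$.
Hence $1<\Gamma<\kappa$.

\begin{lemma}\label{L.two}
Let $y\ne0$.
\begin{enumerate}
\item[(a)] Every $f\in\cF$ with $x^*=0$, $f(0)=0$ satisfies
$f(x)\le\max\{1,\Phi(x,y)\}f(y)$.
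\item[(b)] For every $r\in(1,\kappa]$,
\[
\Phi(x,y)\le r+\frac{\kappa+r}{2}\cdot
\frac{\|x\|^2+b(r)\|x-y\|^2-\|y\|^2}{\|y\|^2}.
\]
\item[(c)] $\Phi(x,y)$ depends only on $\|x\|/\|y\|$ and on the angle between $x$ and
$y$. It is strictly increasing in the former and nondecreasing in the latter.
\end{enumerate}
\end{lemma}

\emph{Proof: }
(a) We first show that $h(x)-h(y)\le D(x,y)$. If $x^Ty\le0$, this follows from
$|h(z)|\le\|z\|^2$. Otherwise, identify the span of $x$ and $y$ with a subspace of
the complex plane so that both points have arguments in $(-\pi/4,\pi/4)$. The path
$z(a)=((1-a)y^2+ax^2)^{1/2}$, $a\in[0,1]$, joins $y$ to $x$ within this span.
By~\eqref{eq:h},
\[
\left|\tfrac{d}{da}h(z(a))\right|\le2|z(a)|\,|z'(a)|=|x^2-y^2|=D(x,y),
\]
and the mean value theorem gives the claim. Therefore
$f(x)-f(y)\le\frac{L+m}{4}(\|x\|^2-\|y\|^2+qD(x,y))$. If the left side is positive,
divide by $f(y)\ge\frac{L+m}{4}(1-q)\|y\|^2$.

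(b) Take $w=\omega$ in~\eqref{eq:D}. The parallelogram law gives
$D\le\omega(\|x\|^2+\|y\|^2)+\frac12(\omega^{-1}-\omega)\|x-y\|^2$. Hence the numerator
in~\eqref{eq:Phi} is at most
\[
2q\omega\|y\|^2+(1+q\omega)\left(\|x\|^2-\|y\|^2+b(r)\|x-y\|^2\right),
\]
and~\eqref{eq:omega} gives the bound.

(c) By homogeneity, let $\|y\|=1$. If the angle is $\vartheta$, then
$D=\big|\|x\|^2e^{2j\min\{\vartheta,\pi/2\}}-1\big|$. This is nondecreasing in
$\vartheta$ and $1$-Lipschitz in $\|x\|^2$. Since $q<1$, the claim follows.
\hfill$\Box$

\section{Methods that may query infeasible points}

\subsection{The heavy ball method followed by one projection}

\begin{theorem}\label{T.proj}
Let $f\in\cF$. If $\|z-x^*\|\le\epsilon d$, then
\begin{equation}\label{eq:T1}
\rho(\Pi(z))\le\Gamma+\kappa(2\epsilon+\epsilon^2).
\end{equation}
Consequently, the iterates of~\eqref{eq:HB} with $0\le\beta<1$ and $\alpha$ as
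in~\eqref{eq:region} satisfy $\lim_{t\to\infty}\rho(\Pi(x_t))\le\Gamma$. For each
$r>\Gamma$, $N_n(r)$ is bounded uniformly in $n$.
\end{theorem}

\emph{Proof: }
Every $y\in\cC$ satisfies $p^T(y-p)\ge0$, that is,
$\|p\|^2+\|p-y\|^2\le\|y\|^2$. Since $b(\Gamma)=1$, parts (a) and (b) of
Lemma~\ref{L.two} yield $\rho(p)\le\Gamma$. Next, $\|\Pi(z)-p\|\le\epsilon d$ and
$\|\nabla f(x)\|\le L\|x\|$ give $f(\Pi(z))-f(p)\le Ld^2(\epsilon+\epsilon^2/2)$.
Dividing by $\min_\cC f\ge md^2/2$ proves~\eqref{eq:T1}.

The second claim holds because $\Pi(x_t)\to p$. For the last one, take
$\epsilon=\min\{1,(r-\Gamma)/(3\kappa)\}$. By~\eqref{eq:gd},
$\lceil\ln(R/\epsilon)/\ln(1/q)\rceil$ queries suffice.
\hfill$\Box$

\begin{remark}
For quadratic $f$, the Kantorovich inequality~\cite{Kant} gives
$\rho(p)\le K\triangleq(\kappa+1)^2/(4\kappa)$. Theorem~\ref{T.proj} is its
counterpart for the whole sector class. Since $K\sim\kappa/4$ and
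$\Gamma\sim\kappa/3$ as $\kappa\to\infty$, the next theorem shows that the quadratic
constant does not carry over. \hfill$\blacksquare$
\end{remark}

\subsection{The cost of a ratio below $\Gamma$}

Let $\cH=\{x:x_\parallel\ge1\}$.

\begin{theorem}\label{T.exp}
Let $1<r<\Gamma$, so that $b(r)>1$. Then for $n\ge3$,
\[
b(r)^{n-2}-1\le N_n(r)\le b(r)^{n+o(n)} .
\]
The upper bound is attained by a deterministic algorithm. For every
$b'\in(1,b(r))$, at least $(b')^{n-2}-1$ queries are needed even if $\cC=\cH$, the
algorithm is told $x^*$ and $f(x^*)$, and $f$ is of class $C^\infty$ with
$\|\nabla^2f\|$ bounded by a constant depending only on $m,L,r,b'$.
\end{theorem}

The proof uses three lemmas. The first supplies the points at which the optimal
algorithm evaluates $f$.

\begin{lemma}\label{L.cover}
Fix $b>1$, $\delta>0$ and $M\ge1$. For every $\cC$ and every $z\notin\cC$ there is a
set $P\subset\cC$ of at most $b^{n+o(n)}$ points with the following property. For
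each $y\in\cC$ with $\|y-z\|\le M\operatorname{dist}(z,\cC)$, some $x\in P$ satisfies
\[
\|x-z\|^2+b\|x-y\|^2\le(1+\delta)\|y-z\|^2 .
\]
The term $o(n)$ does not depend on $\cC$ or $z$.
\end{lemma}

\emph{Proof: }
Take $z$ as the origin. Put $\tau=\sqrt{1-b^{-2}}$, and choose $\epsilon>0$ with
$2\epsilon+(1+2b)\epsilon^2\le\delta$. We cut $\cC$ into thin layers. Let
$\cC_0=\cC$. While $\cC_k$ is nonempty, let $p_k$ be its point of least norm, and set
\[
\mathcal{L}_k=\{x\in\cC_k:p_k^Tx\le(1+\epsilon)\|p_k\|^2\},\qquad
\cC_{k+1}=\{x\in\cC_k:p_k^Tx\ge(1+\epsilon)\|p_k\|^2\}.
\]
These sets are closed and convex, and $\|p_{k+1}\|\ge(1+\epsilon)\|p_k\|$. Hence each
$y$ in the statement lies in some $\mathcal{L}_k$ with $k\le\ln M/\ln(1+\epsilon)$.

For each such $k$, rotate and scale so that $p_k=(1,0)$. Include in $P$ the
projections onto $\mathcal{L}_k$ of the points $(1,su)$. Here $s$ runs over the
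multiples of $\epsilon$ in $[0,M]$, and $u$ runs over the centers of a covering of
$\mathbf{S}$ by $b^{n+o(n)}$ caps with parameter $\tau$. The number of pairs $(k,s)$ is
bounded independently of $n$, so $P$ has the stated size.

Now let $y=(y_\parallel,\lambda v)\in\mathcal{L}_k$, where $v\in\mathbf{S}$ and
$0\le\lambda\le M$. Then $1\le y_\parallel\le1+\epsilon$. Choose $u$ with $u^Tv\ge\tau$
and $s$ within $\epsilon$ of $\bar s=b\tau\lambda/(1+b)$. Let $x\in P$ be the
corresponding point. Projection does not increase the distance to $p_k$ or to
$y$, so
\[
\|x\|^2=1+2(x_\parallel-1)+\|x-p_k\|^2\le1+2\epsilon+s^2,\qquad
\|x-y\|^2\le\epsilon^2+s^2-2\tau s\lambda+\lambda^2 .
\]
Since $b^2\tau^2=b^2-1$, we have
$(1+b)s^2-2b\tau s\lambda+b\lambda^2=(1+b)(s-\bar s)^2+\lambda^2$. Therefore
\[
\|x\|^2+b\|x-y\|^2\le1+\lambda^2+2\epsilon+(1+2b)\epsilon^2\le(1+\delta)\|y\|^2 .
\]
\hfill$\Box$

The second lemma shows that this relation between $\tau$ and $r$ cannot be
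improved.

\begin{lemma}\label{L.dual}
Let $1<r\le\Gamma$ and $\tau=\sqrt{1-b(r)^{-2}}$. There is $\lambda>0$, depending only
on $\kappa$ and $r$, such that
$\Phi\big((1,su),(1,\lambda v)\big)\ge r$ for all $s\ge0$ and all $u,v\in\mathbf{S}$
with $u^Tv=\tau$.
\end{lemma}

\emph{Proof: }
For $w\in(0,1]$ put $A=(w^{-1}+w)/2$ and $B=(w^{-1}-w)/2$, so that $A-B=w$ and
$A^2-B^2=1$. By~\eqref{eq:D}, the numerator in~\eqref{eq:Phi} is the infimum over $w$ of
\[
2qw+(1+qA)s^2-2qB\tau s\lambda+(qA-1)\lambda^2 .
\]
Minimizing in $s$ bounds this expression below by $2qw+\lambda^2J(w)$, where
\[
J(w)=qA-1-\frac{q^2B^2\tau^2}{1+qA}
=(1-\tau^2)(qA-1)-\frac{\tau^2(1-q^2)}{1+qA}.
\]
On $(0,1)$ the function $A$ is convex and has a negative derivative. The
derivative of $1/(1+qA)$ is $2q(1-w^2)/(qw^2+2w+q)^2$, which is positive and
decreasing there. Hence $J$ is convex and $J'<0$ on $(0,1)$.

Let $\omega\in(0,1)$ be as in~\eqref{eq:omega}, and write $b=b(r)$. At $w=\omega$ we have
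$qB=b(1+q\omega)$ and $1+qA=(1+b)(1+q\omega)$. Together with $b^2\tau^2=b^2-1$, this gives
\[
J(\omega)=(1+b)(1+q\omega)-2-(b-1)(1+q\omega)=2q\omega .
\]
Choose $\lambda^2=-2q/J'(\omega)$. The convex function $2qw+\lambda^2J(w)$ is then
minimized at $w=\omega$, where it equals $2q\omega(1+\lambda^2)$. Thus
$\Phi\ge1+2q\omega/(1-q)=r$.
\hfill$\Box$

The choice $h(x)=D(x,y)-\|y\|^2$ would give $f(x)=\Phi(x,y)f(y)$ for all $x$.
However, this function is not differentiable at $y$, and its gradient reveals $y$.
The third lemma lets us correct both defects.

For $\eta>0$, let $\sigma$ be the convolution of $a\mapsto(a-\eta)_+$ with a smooth even
probability density supported in $[-\eta,\eta]$. Then $\sigma$ is smooth and convex,
$\sigma''$ is bounded, and
\[
0\le\sigma'\le1,\qquad (a-\eta)_+\le\sigma(a)\le a_+,\qquad
\sigma(a)=a-\eta\ \text{ for } a\ge2\eta .
\]
Define a smoothed maximum and minimum by
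\[
a\vee_\eta a'=a+\sigma(a'-a),\qquad a\wedge_\eta a'=a-\sigma(a-a').
\]
For each operation, the two partial derivatives are nonnegative and sum to one.
Applied to two functions, it therefore preserves any common pointwise bound on
their gradient norms. The operation $\vee_\eta$ also preserves convexity.

\begin{lemma}\label{L.smooth}
Let $Y>0$, and let $c$ be a convex $C^\infty$ function with $c(0)=0$,
$\|\nabla c\|^2\le Y$ and bounded Hessian. Then
\[
h_c(x)\triangleq\sqrt{(\|x\|^2+Y)^2-4\sigma(c(x))^2}-Y
\]
is of class $C^\infty$ and satisfies~\eqref{eq:h}. Its Hessian is bounded in terms of
$Y$, $\sigma$ and $\sup\|\nabla^2c\|$ only. If $\|y\|^2=Y$, then
\begin{equation}\label{eq:valley}
h_c(y)\le-Y+\sqrt{8Y(Y-c(y)+\eta)} .
\end{equation}
\end{lemma}

\emph{Proof: }
Write $X=\|x\|^2$, $a=\sigma\circ c$ and $E=h_c+Y$. Since $c(x)\le\sqrt{XY}$, we have
$X+Y-2a\ge X+Y-2\sigma(\sqrt{XY})$. The right side is positive for all $X\ge0$,
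because $\sigma(a')<a'$ for $a'>0$, and it is asymptotic to $X$ as $X\to\infty$. Hence
$E\ge X+Y-2a\ge c_1(1+X)$, where $c_1>0$ depends only on $Y$ and $\sigma$. In
particular, $h_c$ is smooth. Clearly $h_c(0)=0$.

The function $a$ is convex and nonnegative, and $a(0)=0$. Thus $x^T\nabla a\ge a$.
Also $\|\nabla a\|^2\le Y$. From $E\nabla E=2(X+Y)x-4a\nabla a$ we obtain
\[
E^2\|\nabla E\|^2\le4(X+Y)^2X-16(X+Y)a^2+16a^2Y=4XE^2,
\]
which proves~\eqref{eq:h}. Differentiating once more gives
\[
E\nabla^2E=2(X+Y)I+4xx^T-4\nabla a\nabla a^T-4a\nabla^2a-\nabla E\nabla E^T .
\]
The norm of the right side is $O(1+X)$, and the Hessian bound follows. Finally,
$E(y)^2=4(Y^2-a(y)^2)\le8Y(Y-a(y))$ and $a(y)\ge c(y)-\eta$.
\hfill$\Box$

\emph{Proof of Theorem~\ref{T.exp}: }
\emph{Upper bound.} Fix $r'\in(1,r)$ and $\delta\in(0,1/2]$, and put $b=b(r')$.
By~\eqref{eq:gd}, a number of queries independent of $n$ gives a point $z$ with
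$\|z\|\le\delta d$. Construct $P$ by Lemma~\ref{L.cover} with $M=2\sqrt\kappa+1$, query all
of its points, and output the one with the least value of $f$.

Let $y$ solve~\eqref{eq:prob}. From $f(y)\le f(p)$ we get
$d\le\|y\|\le\sqrt\kappa\,d$. Since $\operatorname{dist}(z,\cC)\ge d/2$, the lemma
applies to $y$. For the resulting $x\in P$, the triangle inequality gives
\[
\left(\|x\|^2+b\|x-y\|^2\right)^{1/2}\le\sqrt{1+\delta}\,\|y-z\|+\delta d
\le\left((1+\delta)^{3/2}+\delta\right)\|y\| .
\]
By Lemma~\ref{L.two}(a),(b), $\rho(x)\le r'+O(\delta)$ with a constant depending only
on $\kappa$. For small $\delta$ this is at most $r$. Hence
$\limsup_nN_n(r)^{1/n}\le b(r')$, and we let $r'\uparrow r$.

\emph{Lower bound.} Write $b'=b(r')$, where now $r<r'<\Gamma$. Take $\tau$ and $\lambda$
from Lemma~\ref{L.dual} for the ratio $r'$, and put $Y=1+\lambda^2$. Let $\cC=\cH$ and
$x_0=(1,0)$. The convex function $k(x)=\tau(\sqrt{\|x_\perp\|^2+\eta^2}-\eta)$ satisfies
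$\tau\|x_\perp\|-\eta\le k(x)\le\tau\|x_\perp\|$. For $v\in\mathbf{S}$ define
\[
c_0(x)=x_\parallel+\lambda k(x),\qquad
c_v(x)=x_\parallel+\lambda\big(k(x)\vee_\eta(v^Tx_\perp-2\eta)\big).
\]
These functions satisfy the hypotheses of Lemma~\ref{L.smooth}, with Hessian bounds
independent of $n$. Let $f_0$ and $f_v$ be obtained from $h_{c_0}$ and $h_{c_v}$
through~\eqref{eq:fh}. All of them belong to $\cF$, have the required smoothness,
and attain the minimum value $0$ at $x^*=0$. Also $\|x_0-x^*\|=d=1$.

The point $y=(1,\lambda v)$ is feasible, and $c_v(y)\ge Y-3\lambda\eta$.
By~\eqref{eq:valley}, $f_v(y)\le mY/2+O(\sqrt\eta)$. Fix $\eta$, independently of $n$ and
$v$, so that
\begin{equation}\label{eq:low}
r\min_\cH f_v<r'mY/2 .
\end{equation}
On the other hand, let $x=(1,x_\perp)$ and $s=\|x_\perp\|$. Then
$\sigma(c_0(x))\le1+\tau s\lambda$. So $h_{c_0}(x)\ge D((1,su),(1,\lambda v))-Y$ for any
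$u\in\mathbf{S}$ with $u^Tv=\tau$, and Lemma~\ref{L.dual} gives $f_0(x)\ge r'mY/2$. As
$f_0$ increases along rays,
\begin{equation}\label{eq:high}
f_0(x)\ge r'mY/2\qquad\forall x\in\cH .
\end{equation}

If $v^Tx_\perp\le\tau\|x_\perp\|$, then $v^Tx_\perp-2\eta<k(x)$, and so $f_v=f_0$ in a
neighborhood of $x$. Consider an algorithm with at most $N$ queries. Fix its random
seed and run it on $f_0$. Its queries and its output form at most $N+1$ points which
do not depend on $v$. Draw $v$ uniformly. By~\eqref{eq:cap}, all these points satisfy
$v^Tx_\perp\le\tau\|x_\perp\|$ except with probability at most
$\frac12(N+1)(b')^{-(n-2)}$. When they all do, the run on $f_v$ is identical, and its
output has $\rho>r$ by~\eqref{eq:low} and~\eqref{eq:high}.

Averaging over the seed, we find a $v$ for which the success probability is at
most $\frac12(N+1)(b')^{-(n-2)}$. Success probability $1/2$ therefore requires
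$N\ge(b')^{n-2}-1$. Letting $b'\uparrow b(r)$ gives the bound on $N_n(r)$.
\hfill$\Box$

\begin{remark}
The functions $f_v$ and $f_0$ agree near the query points, so access to higher
derivatives does not affect the lower bound. The proof also applies to any closed
convex subset of $\cH$ which contains the disc
$\{(1,x_\perp):\|x_\perp\|\le\lambda\}$. This covers box constraints and a single linear
equation. \hfill$\blacksquare$
\end{remark}

\begin{remark}
One could instead change the assumption. Let $y$ solve~\eqref{eq:prob}, and
impose~\eqref{eq:sector} with $x-y$ and $\nabla f(x)-\nabla f(y)$ in place of $x-x^*$ and
$\nabla f(x)$. Then~\eqref{eq:PHB} with $\beta=0$, $\alpha=2/(L+m)$ contracts towards
$y$ by the factor $q$, because $\Pi$ is nonexpansive. This condition involves the
unknown constrained solution. Requiring it for every $\cC$, including singletons,
forces $f$ to be strongly convex with a Lipschitz gradient.
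\hfill$\blacksquare$
\end{remark}

\section{Feasible methods and the projected heavy ball method}

The algorithms above begin by locating the infeasible point $x^*$. We now show that
giving up this step has a price. Using vectors of $\mathbf{R}^2$, define
\begin{equation}\label{eq:Lambda}
G(s)\triangleq\max_{\lambda\ge0}\Phi\big((1,-s),(1,\lambda)\big),\qquad
s_0\triangleq\frac{q}{\sqrt{1-q^2}}=\frac{\kappa-1}{2\sqrt\kappa},\qquad
\Lambda\triangleq G(s_0).
\end{equation}
The maximized function is at least $1$ at $\lambda=0$, and is at most
$\kappa(1+s^2)/(1+\lambda^2)$. So the maximum exists and $G$ is continuous.
Lemma~\ref{L.dual} with $r=\Gamma$ and $s=0$ gives $G(0)\ge\Gamma$. By
Lemma~\ref{L.two}(c), $G$ is strictly increasing for $s\ge0$. Hence $\Lambda>\Gamma$ for
every $\kappa>1$.

Note that $1+s_0^2=s_0^2/q^2=K$. At $s=s_0$, $\lambda=0$ we have
$D=\sqrt{(K+1)^2-4}\ge K+1-4/(K+1)$, so $\Phi\ge\kappa K-2(\kappa-1)/(K+1)$. Since
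$K>\kappa/4$, it follows that
\[
\frac{(\kappa+1)^2}{4}-8\le\Lambda\le\frac{(\kappa+1)^2}{4}.
\]

\begin{theorem}\label{T.feas}
\begin{enumerate}
\item[(a)] Let $r>\Lambda$ and $0\le\beta<1$. There is $\alpha_0=\alpha_0(m,L,r,\beta)>0$
with the following property. For $0<\alpha\le\alpha_0$ and every instance, the
method~\eqref{eq:PHB} with $x_{-1}=x_0$ has $\rho(x_t)\le r$ for some
$t\le T_0(1+\ln R)$, where $T_0$ depends only on $m,L,r,\alpha,\beta$. In particular,
$N_n^{\mathrm{feas}}(r)$ is bounded uniformly in $n$.
\item[(b)] Let $1<r<\Lambda$. There is $b_0=b_0(\kappa,r)>1$ such that
$N_n^{\mathrm{feas}}(r)\ge\frac12b_0^{n-2}-1$ for all $n\ge3$. This holds even if
$\cC=\cH$ and $f$ is of class $C^\infty$ with $\|\nabla^2f\|$ bounded by a constant
depending only on $m,L,r$.
\end{enumerate}
\end{theorem}

Part (a) rests on a bound for approximately stationary points.

\begin{lemma}\label{L.stat}
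For each $r>\Lambda$ there is $\delta=\delta(\kappa,r)>0$ such that, for $f\in\cF$, every
$x\in\cC$ with $\nabla f(x)^T(x-p)\le\delta\frac{L+m}{2}\|x-x^*\|^2$ has $\rho(x)\le r$.
\end{lemma}

\emph{Proof: }
Scale so that $\|p\|=1$. By Theorem~\ref{T.proj} we may assume $x\ne p$. Choose
$\delta$ so small that $\phi=\arcsin(q+\sqrt\delta)<\pi/2$ satisfies
$\cos\phi\le1-\sqrt\delta$ and $G(\tan\phi)\le r$. This is possible because
$\cos\phi\to\sqrt{1-q^2}$ and $\tan\phi\to s_0$ as $\delta\to0$.

In the triangle with vertices $0,p,x$, let $\vartheta$ and $\psi$ be the angles at $0$ and
$x$. The angle at $p$ is at least $\pi/2$, so $\vartheta+\psi\le\pi/2$. We claim that
\begin{equation}\label{eq:claim}
\vartheta\le\phi,\qquad\|x\|\le1/\cos\phi .
\end{equation}
The sector condition gives
$\nabla f(x)^T(x-p)\ge\frac{L+m}{2}\|x\|\,\|x-p\|(\cos\psi-q)$. Hence either
$\cos\psi\le\sin\phi$ or $\|x-p\|\le\sqrt\delta\|x\|$. In the first case
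$\psi\ge\pi/2-\phi$, and~\eqref{eq:claim} follows from $\vartheta\le\pi/2-\psi$ and
$\|x\|\sin\psi\le\|p\|$. In the second case $\sin\vartheta\le\sqrt\delta$ and
$\|x\|\le1/(1-\sqrt\delta)$, which again gives~\eqref{eq:claim}.

Any $y\in\cC$ has $p^Ty\ge1$. If its angle with $p$ is $\arctan\lambda$, then
$\|y\|\ge\sqrt{1+\lambda^2}$, and its angle with $x$ is at most $\phi+\arctan\lambda$. By
Lemma~\ref{L.two}(c), $\Phi(x,y)\le\Phi((1,-\tan\phi),(1,\lambda))\le r$. Now apply
Lemma~\ref{L.two}(a).
\hfill$\Box$

\emph{Proof of Theorem~\ref{T.feas}(a): }
Scale $f$ so that $L+m=2$, and put
\[
g_t=\nabla f(x_t),\quad e_t=x_t-x_{t-1},\quad
\theta=\frac{\beta}{1-\beta},\quad\gamma=\frac{\alpha}{1-\beta},\quad
z_t=x_t+\theta e_t .
\]
The variable $z_t$ is borrowed from the convex analysis of the heavy ball
method~\cite{GFJ,Tao}. Write $e_{t+1}=\beta e_t-\alpha g_t-\nu_t$, where $\nu_t$ is an
outward normal to $\cC$ at $x_{t+1}$. Then $z_{t+1}=z_t-\gamma g_t-\nu_t/(1-\beta)$. Since
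$p,x_t\in\cC$,
\[
\nu_t^T(z_{t+1}-p)=\nu_t^T(x_{t+1}-p)+\theta\nu_t^T(x_{t+1}-x_t)\ge0 .
\]
Therefore $\|z_{t+1}-p\|\le\|z_t-\gamma g_t-p\|$. Also
$\|e_{t+1}\|\le\|\beta e_t-(1-\beta)\gamma g_t\|$, since $\Pi$ is nonexpansive. Squaring
these bounds gives
\begin{align*}
\|z_{t+1}-p\|^2&\le\|z_t-p\|^2-2\gamma g_t^T(x_t-p)+\theta\|e_t\|^2
+(1+\theta)\gamma^2\|g_t\|^2,\\
\|e_{t+1}\|^2&\le\beta\|e_t\|^2+(1-\beta)\gamma^2\|g_t\|^2 .
\end{align*}
Hence $V_t=\|z_t-p\|^2+\frac{2\theta}{1-\beta}\|e_t\|^2$ satisfies
\[
V_{t+1}\le V_t-2\gamma g_t^T(x_t-p)-\theta\|e_t\|^2+(1+3\theta)\gamma^2\|g_t\|^2 .
\]
Take $\delta$ from Lemma~\ref{L.stat}, and choose $\alpha_0$ so that
$4(1+3\theta)\gamma\le\delta$ for $\alpha\le\alpha_0$. Suppose $\rho(x_t)>r$. Then
$g_t^T(x_t-p)>\delta\|x_t\|^2$, and since $\|g_t\|\le2\|x_t\|$,
\begin{equation}\label{eq:V}
0\le V_{t+1}\le V_t-\gamma\delta\|x_t\|^2-\theta\|e_t\|^2 .
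\end{equation}
From $\|x_t-p\|\le\|x_t\|$ we get
$V_t\le2\|x_t\|^2+\theta(2\theta+\frac{2}{1-\beta})\|e_t\|^2$. So~\eqref{eq:V} implies
$V_{t+1}\le(1-c_2)V_t$, where $c_2\in(0,1)$ depends only on $\beta$ and $\gamma\delta$. It
also implies $V_t\ge\gamma\delta d^2$. As $V_0\le R^2d^2$, the ratios
$\rho(x_0),\ldots,\rho(x_t)$ can all exceed $r$ only if
$t\le c_2^{-1}\ln(R^2/(\gamma\delta))$. Returning the iterate with the least value of $f$
gives the bound on $N_n^{\mathrm{feas}}(r)$.
\hfill$\Box$

\emph{Proof of Theorem~\ref{T.feas}(b): }
This time the construction hides $x^*$ as well as the constrained minimizer.

\emph{Constants.} Let $\lambda$ attain the maximum defining $G(s_0)$. Put $Y=1+\lambda^2$,
$X=1+s^2$ and $D_0=D((1,-s),(1,\lambda))$. At $s=s_0$,
\[
X+q(D_0-Y)=\Lambda(1-q)Y,\qquad
D_0-Y+s^2/q^2\ge qD_0-Y+X=(\Lambda-1)(1-q)Y>0 .
\]
By continuity we can fix $s\in(0,s_0)$ and $H<D_0-Y$ such that
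\begin{equation}\label{eq:const}
X+qH>r(1-q)Y,\qquad H+s^2/q^2>0,\qquad s^2/q^2<X .
\end{equation}
The last inequality is equivalent to $s<s_0$.

\emph{The functions.} Let $\cC=\cH$ and $x_0=(1,0)$. For $v\in\mathbf{S}$ put
$x^*=(0,sv)$, $\xi=x-x^*$ and $y=(1,\lambda v)$. Then $d=1$ and
$\|x_0-x^*\|^2=X<K\le\kappa\le R^2$. Let $h_1(\xi)$ be the function of
Lemma~\ref{L.smooth} for $c(\xi)=y^T\xi$. Define
\begin{gather*}
\ell=\|\xi\|^2-s^2/q^2,\qquad \mu=(2s/q)\,v^Tx_\perp,\qquad
h_2=H+\big((-\ell)\vee_\eta(\ell\wedge_\eta\mu)\big),\\
h=h_1\wedge_\eta h_2,\qquad f_v(x)=\tfrac{L+m}{4}\left(\|\xi\|^2+qh\right).
\end{gather*}
Where $\ell\ge0$, both $\ell$ and $\mu$ have gradient norm at most $2\|\xi\|$. Where
$\ell<0$, we have $\ell\wedge_\eta\mu\le\ell<-\ell$, so $h_2=H-\ell$. Thus $h_2$, and hence
$h$, has gradient norm at most $2\|\xi\|$ everywhere. At $\xi=0$ we have
$h_2=H+s^2/q^2>0=h_1$, so $h=0$. By~\eqref{eq:h}, $f_v\in\cF$, with minimizer $x^*$ and
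minimum value $0$.

The point $x^*+y$ is feasible and $h\le h_1$. Hence~\eqref{eq:valley} gives
\begin{equation}\label{eq:low2}
\min_\cH f_v\le mY/2+O(\sqrt\eta).
\end{equation}

\emph{The region where $v$ is hidden.} Let
\[
\Theta(x)=\min\{\ell-|\mu|,\ D(\xi,y)-Y-H-\mu\}.
\]
Note that $h_1\ge D(\xi,y)-Y$. On the open set $\{\Theta>2\eta\}$, the formula
$\sigma(a)=a-\eta$ for $a\ge2\eta$ gives in turn $\ell\wedge_\eta\mu=\mu+\eta$, $h_2=H+\mu$ and
$h=H+\mu+\eta$. Since $\|\xi\|^2+q\mu=\|x\|^2+s^2$, on this set $f_v$ equals
\begin{equation}\label{eq:f0}
f_0(x)\triangleq\tfrac{L+m}{4}\left(\|x\|^2+s^2+q(H+\eta)\right),
\end{equation}
which does not depend on $v$.

Regard $\Theta$ as a function of the three variables $x_\parallel$, $\|x_\perp\|$ and
$v^Tx_\perp$. This function is continuous and does not depend on $n$, $v$ or $\eta$. It
tends to infinity with $\|x\|$, because $D(\xi,y)\ge\|\xi\|^2-Y$. Suppose that
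$x\in\cH$ and $v^Tx_\perp=0$. Then $\mu=0$ and $\|\xi\|^2\ge X$. Moreover, both quantities
\[
\|\xi\pm y\|^2=(x_\parallel\pm1)^2+\|x_\perp\|^2+(s\mp\lambda)^2
\]
are smallest at $x=x_0$, so $D(\xi,y)\ge D_0$ by~\eqref{eq:D}. Thus at such points
\[
\Theta\ge\Theta_0\triangleq\min\{X-s^2/q^2,\ D_0-Y-H\}>0 .
\]
In the three variables, the set $\{x_\parallel\ge1,\ \Theta\le\Theta_0/2\}$ is therefore
compact and disjoint from $\{v^Tx_\perp=0\}$. Hence there is
$\tau=\tau(\kappa,r)\in(0,1)$ such that
\begin{equation}\label{eq:hidden}
x\in\cH,\quad|v^Tx_\perp|\le\tau\|x_\perp\|\quad\Longrightarrow\quad\Theta(x)>\Theta_0/2 .
\end{equation}

\emph{Conclusion.} On $\cH$ we have $f_0\ge\frac{L+m}{4}(X+qH)>rmY/2$,
by~\eqref{eq:const}. In view of~\eqref{eq:low2}, we can fix $\eta\le\Theta_0/4$,
independently of $n$ and $v$, so that $\min_\cH f_0>r\min_\cH f_v$.

Fix the seed of an algorithm with at most $N$ feasible queries and run it on $f_0$.
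For uniform $v$, by~\eqref{eq:cap}, its queries and output all satisfy the premise
of~\eqref{eq:hidden} except with probability at most $(N+1)(1-\tau^2)^{(n-2)/2}$. When
they all do, the run on $f_v$ is identical and its output has $\rho>r$. Averaging over
the seed proves the bound with $b_0=(1-\tau^2)^{-1/2}$.

Finally, $f_v$ is smooth, and it equals $f_0$ outside a ball whose radius does not
depend on $n$. Inside that ball, the first and second derivatives of $h_1$, $\ell$ and
$\mu$ are bounded independently of $n$. The same then holds for $\nabla^2f_v$.
\hfill$\Box$

\begin{remark}
Every fixed point $x$ of~\eqref{eq:PHB} satisfies $\nabla f(x)^T(x-p)\le0$. So
$\rho(x)\le\Lambda$ by Lemma~\ref{L.stat}. This is sharp already for $n=2$, where the last
construction applies with $v=1$. By~\eqref{eq:f0}, $(1,0)$ is then a strict local
minimizer on $\cH$, with ratio as close to $\Lambda$ as desired. It is a fixed point
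of~\eqref{eq:PHB} for all $\alpha>0$ and all $\beta$. Thus for every $\kappa>1$, no tuning
makes~\eqref{eq:PHB} converge globally to a solution of~\eqref{eq:prob} for all $f\in\cF$.
\hfill$\blacksquare$
\end{remark}

\begin{example}
Let $\kappa=2$. This is below the bound $3+2\sqrt2$ under which even Polyak's tuning
of~\eqref{eq:HB} converges globally~\cite[Theorem~1]{UPS}. With a constraint, one final
projection guarantees $\Gamma=2/\sqrt3\approx1.155$, whereas the threshold for feasible
methods is $\Lambda\approx1.658$. The ratios $1.1$ and $1.01$ cost $b^{n+o(n)}$ queries
with $b\approx1.597$ and $b\approx16.61$, respectively.
\end{example}

\section{Conclusions and Future Work}
Under Assumption~\ref{A.sector}, the global convergence of the heavy ball method extends
to convex constraints as an approximation guarantee. One final projection achieves
the ratio $\Gamma$, and each ratio $r\in(1,\Gamma)$ has worst-case query complexity
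$b(r)^{n+o(n)}$. Restricting the queries to the feasible set raises the threshold to
$\Lambda$, which is larger by a factor asymptotic to $3\kappa/4$.

We have not determined the exact exponent for feasible methods below $\Lambda$. Also,
the Hessian bounds of our hard functions do not depend on the dimension, but they
may be much larger than $L$. It would be of interest to find both thresholds when a
Lipschitz constant of $\nabla f$ is prescribed together with the sector.

\end{document}
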